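\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\op}{{\rm op}}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf Threshold for the joint fluctuation formula of multipole moments\\
of complex Gaussian random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
For an $N\times N$ complex Gaussian matrix $J$ whose eigenvalues fill the ellipse with semi-axes $1\pm\tau$, the dipole moment $\Tr J$ is exactly Gaussian. We determine how far this extends to the multipole moments $(\Tr J,\dots,\Tr J^m)$. For $m\ge2$ their total variation distance from the law given by the fluctuation formula, and also from the nearest Gaussian law, is within absolute constant factors of $\min\{1,\,m^3/N,\,m^{5/2}/(N\sqrt{1-\tau})\}$. The threshold is therefore $m\asymp N^{2/5}$ at fixed $\tau<1$, and it falls to $N^{1/3}$ in the Hermitian limit. When $(1-\tau)N^{1/3}\to\infty$, the distance from the predicted law is asymptotically an explicit, shape dependent error function.
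\end{quote}

Seen from outside, a cloud of charges is described by its multipole moments, and the variance of the first of these gives its dielectric susceptibility \cite{CPR}. The eigenvalues of a complex Gaussian random matrix $J$ form such a cloud, namely the two-dimensional one-component plasma at coupling $\Gamma=2$, and its multipole moments are the linear statistics $\Tr J^k$. Forrester \cite{Fo} predicted that every linear statistic which varies on macroscopic scales is asymptotically Gaussian, with a variance made up of a bulk term and a surface term. He tested the prediction on the dipole moment, for which it is exact at every $N$. This raises the question of how many moments can be observed together before the prediction fails.

For a fixed statistic the formula is now a theorem \cite{RV,AHM}, also at other couplings \cite{LS,BBNY}. Its covariance on the ellipse is diagonalized by Chebyshev polynomials \cite{OR,FG}, and mesoscopic versions hold near the Hermitian limit \cite{ADM}. Rates of convergence for fixed polynomials are given in \cite{NP} for independent entries and in \cite{LLW,GM} for the GUE. The leading third and fourth cumulants of a fixed statistic are established in \cite{BLS}, following Wiegmann and Zabrodin. In the disk, the variance of a single trace $\Tr J^k$ departs from the prediction only when $k$ is of order $N^{1/2}$ (see \cite{SD}).

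The closest results for a growing number $m$ of statistics are upper bounds for one-dimensional spectra. Johansson and Lambert \cite{JL} control the total variation distance for Haar unitary matrices with $m$ almost up to $N^{1/2}$. Lambert, Ledoux and Webb \cite[Prop.~1.6]{LLW} bound the Wasserstein distance for $\beta$-ensembles by $m^{c}N^{-1+o(1)}$ with $c>8$. Here we give matching upper and lower bounds for the whole elliptic family, from the Ginibre ensemble to the GUE.

We first fix the notation. For $0\le\tau<1$ and $k\ge0$ put
\[
\alpha_k=\sqrt{(1+\tau^k)/2},\qquad \beta_k=\sqrt{(1-\tau^k)/2}\qquad(0^0=1).
\]
Let $H_+,H_-$ be independent Hermitian matrices with density proportional to $e^{-N\Tr H^2/2}$, and let $J=\alpha_1H_++\ii\beta_1H_-$. This is the elliptic ensemble of \cite{Fo}. Define polynomials by $\sum_kU_k(z)t^k=(1-zt+\tau t^2)^{-1}$, together with $F_1=U_1$, $F_2=U_2$ and $F_k=U_k-\tau U_{k-2}$ for $k\ge3$. Then $F_k'=kU_{k-1}$, and $F_k$ has mean zero over the ellipse. On the boundary $z=e^{\ii\eta}+\tau e^{-\ii\eta}$ it equals $e^{\ii k\eta}+\tau^ke^{-\ii k\eta}$ up to an additive constant. Define real random variables $X_k^\pm$ by
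\begin{equation}\label{X}
\Tr F_k(J)=\sqrt k\,(\alpha_kX_k^++\ii\beta_kX_k^-).
\end{equation}
For the real and imaginary parts of $F_k$, the bulk variance of \cite{Fo} is $k(1-\tau^{2k})/4$ and the surface variance is $k(1\pm\tau^k)^2/4$. These add up to $k\alpha_k^2$ and $k\beta_k^2$, and different modes are uncorrelated. Thus the predicted law of $X=(X_k^\pm)_{k\le m}$ is the standard Gaussian $\gamma$ on $\mathbb R^{2m}$.

Let $P$ be the true law of $X$. As $X$ is an invertible affine function of $(\Tr J,\dots,\Tr J^m)$, the distance $\TV(P,\gamma)=\sup_A|P(A)-\gamma(A)|$ is the error of the formula for the first $m$ multipole moments. Put
\begin{equation}\label{par}
L=\min\Big(m,\frac1{1-\tau}\Big),\qquad \eps=\frac{m^{5/2}L^{1/2}}N,\qquad
\delta=\frac{m^2L}N=\eps\sqrt{L/m}\le\eps .
\end{equation}

\stat{Theorem 1.}{\it There are absolute constants $c,C>0$ such that for all $N\ge1$, $m\ge2$ and $0\le\tau<1$,
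\[
c\min(1,\eps)\le\inf_{\gamma'}\TV(P,\gamma')\le\TV(P,\gamma)\le C\min(1,\eps),
\]
where $\gamma'$ runs over Gaussian laws with arbitrary mean and covariance. The same holds for the GUE $(\tau=1$, $L=m)$ with the $X_k^-$ omitted.}

\stat{Theorem 2.}{\it Let $N\to\infty$, with $\tau=\tau(N)\in[0,1)$ satisfying $(1-\tau)N^{1/3}\to\infty$. Then, uniformly in $m$,}
\[
\TV(P,\gamma)=\operatorname{erf}\sqrt{\frac{m^5}{240N^2}\,\frac{1+\tau^2}{1-\tau^2}}+o(1).
\]

So as $N\to\infty$ the formula holds jointly, in total variation, if and only if $m$ is of smaller order than $\max\{N^{2/5}(1-\tau)^{1/5},N^{1/3}\}$. No correction of the mean or the variance extends this range. At fixed $\tau<1$ the failure occurs at wavelength $N^{-2/5}$ along the boundary, well above the interparticle spacing $N^{-1/2}$. We do not treat other couplings, and we do not find the transition profile when $1-\tau=O(N^{-1/3})$.

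The proof begins with a cumulant estimate that is uniform in $\tau$. It uses the reduction of non-backtracking diagrams to skeletons, as in Okounkov \cite{Ok} and Feldheim and Sodin \cite{FS}. Next we bound the Fisher information by Malliavin's integration by parts (compare \cite{NN}), using the observation of \cite{LLW} that Chebyshev traces are approximate eigenfunctions of the generator. Finally we show that a cubic statistic carries the discrepancy. An error function profile arises from a cubic statistic in the same way in the Wishart to GOE transition \cite{RR}, where both densities are explicit. Other passages from low moments to total variation, after adding noise, are given in \cite{HK}.

From now on we assume $\eps\le K$ for a constant $K$. Constants may depend on $K$ and on the number of factors in a cumulant, but not on $N,m,\tau$ or the indices. For tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For the GUE, omit $H_-$ and every object with superscript $-$; the proof of Theorem 1 is otherwise unchanged.

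\medskip
We start with the diagrams. Define Hermitian matrices $W_k^\pm$ by
\[
U_k(J)=\alpha_kW_k^++\ii\beta_kW_k^-,\qquad W_0^-=0 .
\]
Call $W_k^\pm$ $(0\le k<m)$ a {\it block} and $\sqrt kX_k^\pm$ $(1\le k\le m)$ a {\it ring}. Both are {\it strings}, of length $k$ and type $\pm$. Let $\kappa$ be the joint cumulant of $r$ variables, of which $f$ are rings and the rest are traces of products of blocks, with $B$ blocks in all.

Write $J_1=J$ and $J_{-1}=J^*$. A string of length $k\ge1$ equals $\sum_\sigma c(\sigma)U_k(J_\sigma)$ or $\sum_\sigma c(\sigma)\Tr F_k(J_\sigma)$, summed over its {\it colour} $\sigma=\pm1$. Here $c(\sigma)=1/(2\alpha_k)$ for type $+$ and $c(\sigma)=\sigma/(2\ii\beta_k)$ for type $-$. In Wick's formula a pair of letters has the GUE covariance, multiplied by $\tau$ if their colours agree.

The polynomials $U_k$ and $F_k$ are the sums of $(-\tau)^jz^{k-2j}$ over all $j$ and all choices of $j$ disjoint pairs of neighbours among $k$ letters, placed in a row and on a circle respectively. Pairing two neighbours in a string simply deletes them and gives a factor $\tau$. By inclusion--exclusion, $\kappa$ is therefore the sum over the connected pairings in which no two neighbours in a string are paired.

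Each pairing glues the traces, regarded as polygons, into a connected map with $r$ faces. If the map has $E$ edges, $V$ vertices and genus $g$, it carries the factor $N^{-n}$, where $n=E-V=r-2+2g$. Let $\kappa^{[n]}$ be the contribution of a given $n$; the mean $N$ of a trace with no letters is counted under $n=-1$.

Mark each corner at which a nonempty block ends. Then every leaf is marked. Erasing the unmarked vertices of degree two gives the {\it skeleton}, whose edges have lengths $\ell_e\ge1$ and whose unmarked vertices have degree at least three. The only map without a skeleton is an unmarked cycle, which has $r=f=2$ and $n=0$. Each edge $e$ of a skeleton lies between two strings $i(e),j(e)$, possibly equal, and the weight of the pairing is $N^{-n}$ times
\begin{equation}\label{wt}
\sum_\sigma\prod_ic_i(\sigma_i)\prod_e\big(\alpha_{\ell_e}^2-\sigma_{i(e)}\sigma_{j(e)}\beta_{\ell_e}^2\big).
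\end{equation}

Three contributions will be needed exactly. For two rings with $n=0$ the map is a cycle. This gives $k$ if they have the same length $k$ and the same type, and zero otherwise. For the trace of two nonzero blocks with $n=-1$ the map is a path, which in the same way gives $N$ or zero.

For three rings of lengths $j,k,l$ with $n=1$, the sum $j+k+l$ must be even. The skeleton is a theta graph, a figure eight or a dumbbell according as the largest length is less than, equal to or greater than the sum of the other two. In each case the edge lengths are determined and no nontrivial symmetry fixes all three faces, so there are $jkl$ pairings. Counting the pairs of equal colour gives
\begin{equation}\label{three}
\kappa^{[1]}\big(\Tr F_j(J_{\sigma_1}),\Tr F_k(J_{\sigma_2}),\Tr F_l(J_{\sigma_3})\big)
=\frac{jkl}N\,\tau^{|\sigma_1j+\sigma_2k+\sigma_3l|/2}\,\mathbf 1_{j+k+l\ \rm even}.
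\end{equation}

To bound everything else, let $\mathbf k$ be the list of lengths of the strings and put
\[
\omega(\mathbf k)=\sum_\sigma\exp\Big(-\frac1{4L}\Big|\sum_i\sigma_ik_i\Big|\Big).
\]

\stat{Lemma 1.}{\it If $n_0\ge1$, or if $n_0=0$ and $B\ge2$, then
\begin{equation}\label{diag}
\sum_{n\ge n_0}|\kappa^{[n]}|\le C\,\frac mL\,\delta^{n_0}\,\omega(\mathbf k)
\prod_{\rm rings}\frac{k_i}m\prod_{\rm blocks}\sqrt{(k_i+1)L}.
\end{equation}
For a single trace of four blocks, $|\kappa^{[-1]}|\le CN\omega(\mathbf k)(1+\min_ik_i)$.}

\medskip\noindent{\it Proof.}
Put $p=n+2$. A skeleton has $E\le3n+2B$ edges. It is specified by a plane spanning tree carrying $2n+2$ extra half-edges, a pairing of these, and the positions of the marks and face labels. So there are at most $(Cp)^p$ skeletons. The skeleton and its edge lengths determine the pairing up to $\prod_{\rm rings}k_i$ choices of starting points.

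We next bound the weight (\ref{wt}). Call a string short if $k_i\le L$, and call an edge {\it like} if its two sides have the same colour. If a string is not short, then $L=1/(1-\tau)$, $\tau\le e^{-1/L}$, and its coefficient $c_i$ is bounded. Expand the factors of the edges that touch short strings, and sum over the colours of those strings. In a nonzero term, each short string of type $-$ touches an edge contributing $\beta_{\ell_e}^2\le\beta_{k_{i(e)}}\beta_{k_{j(e)}}$. This cancels all the denominators $\beta_{k_i}$ of the short strings. The edges touching short strings have total length at most $CL$, so (\ref{wt}) is at most
\[
C\,2^E\sum_\sigma\exp\Big(-\frac1L\sum_{e\ \rm like}\ell_e\Big)
\]
in modulus. Since $|\sum_i\sigma_ik_i|\le2\sum_{\rm like}\ell_e$, half of the exponent yields $\omega(\mathbf k)$. It remains to bound, for a fixed skeleton and fixed colours,
\[
\Sigma=\sum_\ell\exp\Big(-\frac1{2L}\sum_{e\ \rm like}\ell_e\Big).
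\]
Here $\ell$ is subject to one linear equation for each string, which prescribes its length.

Let $R_e$ be the minimum of $m$, of the lengths of the blocks touching $e$, and, if $e$ is like, of $L$. Order the edges by decreasing $R_e$. Call an edge {\it free} if its column in the linear system is a combination of earlier columns. The lengths of the free edges determine the others. The number $\nu(t)$ of free edges with $R_e>t$ is the nullity of the matrix formed by the columns with $R_e>t$. Let $B_t$ be the number of blocks longer than $t$. We claim that
\begin{align}
\nu(t)+f&\le\max(n+1,\ 3n+B_t)&&(t\ge1),\label{n1}\\
\nu(t)+f&\le\max(n+1,\ 2n+1+B_t/2)&&(t\ge L).\label{n2}
\end{align}

To see this, contract edges with $R_e\le t$ one at a time until all those remaining are loops, keeping the marks on merged corners. If no edge at all is left, the skeleton was a tree, so $n=-1$ and $\nu(t)=f=0$. Otherwise the new map has the same $n$ and the same faces, and its unmarked vertices still have degree at least three. Let it have $E'$ edges, $B'$ marked corners, $V_*$ marked vertices and $V_0$ unmarked vertices.

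The linear system of the new map has nullity at least $\nu(t)$. Its matrix is the unsigned incidence matrix of the graph $\mathcal G$ on the $B'+f$ surviving strings in which $e$ joins $i(e)$ to $j(e)$. The rank is $B'+f$ minus the number of bipartite components of $\mathcal G$. Two edges meeting at an unmarked corner share a string, so the edges at a vertex with $\mu$ marked corners lie in at most $\max(\mu,1)$ components. As the map is connected, $\mathcal G$ has at most $1+B'-V_*$ components.

Set $\theta=1$ if there is an unmarked vertex of degree three, and $\theta=0$ if not. Such a vertex gives a closed walk of length three in $\mathcal G$, and hence a component that is not bipartite. Therefore
\[
\nu(t)+f\le E'-V_*+1-\theta=n+1+V_0-\theta .
\]
The edge at a leaf is not a loop, so it has $R_e>t$, and a block longer than $t$ ends at that leaf. Thus there are at most $B_t$ leaves, and
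\[
2n=\sum_v(\deg v-2)\ge(2-\theta)V_0-B_t .
\]
These two inequalities give (\ref{n1}); when $\theta=0$ and $V_0\ge1$, use $1+V_0\le2V_0$. If $t\ge L$, all remaining like edges are loops. The colour changes an even number of times around a vertex, so an unmarked vertex of degree three would have a like edge that is not a loop. Hence $\theta=0$, which gives (\ref{n2}).

If $n\ge1$, or if $n=0$ and $B\ge2$, it follows that $\nu\le\bar\nu$, where
\[
\bar\nu(t)=\begin{cases}3n-f+(B+B_t)/2,&t<L,\\ 2n+1-f+B_t/2,&t\ge L.\end{cases}
\]
Since $\sum_e\ell_e\le Cm$, we may insert $\exp(-p\sum_e\ell_e/m)$ in $\Sigma$ at the cost of a factor $C^p$. The sum over the length of a free edge is then at most $2\min(R_e,m')$, where $m'=\max(1,m/p)$. Also $p\le Cm$ whenever the sum is nonempty, so $cp\le m/m'\le p$. Using $\bar\nu\ge2n-f$ we obtain
\begin{align*}
\Sigma\le C^p\exp\int_1^{m'}\nu(t)\frac{dt}t
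&\le C^pp^{-2n}\exp\int_1^m\bar\nu(t)\frac{dt}t\\
&\le C^pp^{-2n}\,\frac mL\,(m^2L)^n\,m^{-f}\prod_{\rm blocks}\sqrt{(k_i+1)L}.
\end{align*}
Multiply by $N^{-n}$, by the number of skeletons and by the number of starting points. As $\delta\le K$, the sum of $C^pp^{p-2n}\delta^n$ over $n\ge n_0$ is at most $C\delta^{n_0}$, and (\ref{diag}) follows. For $n=-1$ and $B=4$, (\ref{n1}) gives $\nu(t)\le\mathbf 1_{t<\min k_i}$, which proves the last assertion.\done

We apply this to $X$ and its derivatives. Let $a,b,c$ denote indices of the form $(k,\pm)$, with degrees $k_a,k_b,k_c$. The pair $H=(H_+,H_-)$ is a standard Gaussian vector for the inner product $N\sum_\pm\Tr v_\pm v'_\pm$. From $F_k'=kU_{k-1}$ we find $\nabla X_a=\sqrt{k_a}\,w_a/N$, where
\[
w_{(k,+)}=\frac{(\alpha_1\alpha_{k-1}W^+_{k-1},\,-\beta_1\beta_{k-1}W^-_{k-1})}{\alpha_k},\qquad
w_{(k,-)}=\frac{(\alpha_1\beta_{k-1}W^-_{k-1},\,\beta_1\alpha_{k-1}W^+_{k-1})}{\beta_k}.
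\]
In both cases the squares of the two coefficients add up to one. Let $\partial_b$ be the derivative along the vector field $u_b=\nabla X_b/k_b$, and put
\begin{equation}\label{M}
M_{ab}=\partial_bX_a=\frac1N\sqrt{\frac{k_a}{k_b}}\sum_\pm\Tr\,(w_a)_\pm(w_b)_\pm .
\end{equation}

If $\dot J,\dot J'$ are two variations of $J$, the generating function of the $U_k$ shows that the second variation of $\Tr F_k(J)$ is
\begin{equation}\label{hess}
k\sum_{i+j=k-2}\Tr\big(U_i(J)\dot J\,U_j(J)\dot J'\big).
\end{equation}
Expand the four factors into their Hermitian components. Replacing $J$ by $J^*$ changes the sign of every $\beta$. So each term that survives in the second variation of $X_k^-$ contains a factor $\beta_l\le\beta_k$, which cancels the $\beta_k$ in (\ref{X}). It follows that
\[
\partial_cM_{ab}=\nabla^2X_a[u_b,u_c]+\frac{k_a}{k_b}\nabla^2X_b[u_a,u_c]
\]
is $N^{-2}\sqrt{k_a/(k_bk_c)}$ times a sum of traces of four blocks with bounded coefficients. The block lengths are $(i,k_b-1,j,k_c-1)$ with $i+j=k_a-2$, or $(i,k_a-1,j,k_c-1)$ with $i+j=k_b-2$, and there are boundedly many terms for each $(i,j)$.

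Put $\bar\omega=\omega+L/m$. Summing geometric series gives
\begin{equation}\label{om}
\begin{gathered}
\bar\omega\le C,\qquad \sum_{k\le m}\bar\omega(k,\mathbf k)\le CL,\qquad
\sum_{l\le m}\bar\omega(k,l,l)\le C(L+me^{-k/4L}),\\
\sum_{i+j=k-2}\bar\omega(i,j,\mathbf k)\le Cm\,\bar\omega(k,\mathbf k).
\end{gathered}
\end{equation}
In the last sum, the terms in which $i$ and $j$ have opposite signs contribute $O(L)$.

Now take any joint cumulant of $r$ variables of the forms $X_a$, $M_{ab}$, $\partial_cM_{ab}$. Let it have $d\ge3$ indices in all, with degrees $\mathbf k$. Then
\begin{equation}\label{master}
|\kappa|\le C\,\frac mL\,\delta^{d-2}m^{-d/2}\,\bar\omega(\mathbf k).
\end{equation}
Indeed, after including the prefactors and summing over $(i,j)$ by (\ref{om}), the three kinds of variable contribute at most $Cm^{-1/2}$, $C\delta m^{-1}$ and $C\delta^2m^{-3/2}$ to the products in (\ref{diag}). For $r\ge2$ take $n_0=r-2$. For $\E\,\partial_cM_{ab}$ take $n_0=1$, and treat $n=-1$ by the last assertion of Lemma 1. There $1+\min k_i\le\sqrt{k_bk_c}$, so this term is at most $Cm^{3/2}\bar\omega/N$, which is (\ref{master}) with $d=3$.

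Let $\kappa_r$ be the $r$th cumulant tensor of $X$. By the exact evaluations above, the planar terms of $\kappa_2$ and of $\E M$ equal the identity matrix $I$. The remaining terms are at most $C\delta^2\omega(k_a,k_b)/L$ by (\ref{diag}). A single ring has no planar term, so $|\E X_a|\le C\delta\sqrt{k_a}\,e^{-k_a/4L}/L$. Summing squares by (\ref{om}), we get
\begin{equation}\label{cum}
\|\kappa_1\|\le C\delta,\qquad \|\kappa_2-I\|+\|\E M-I\|\le C\eps\delta,\qquad
\|\kappa_r\|\le C_r\,\eps\,\delta^{r-3}\quad(r\ge3).
\end{equation}

Gaussian integration by parts along $u_a$ takes the form
\begin{equation}\label{ibp}
\E\,\partial_a\Phi=\E\,\Phi\,(X_a-\rho_a),\qquad
\sqrt k\,(\alpha_k\rho_k^++\ii\beta_k\rho_k^-)=\frac\tau N\sum_{\substack{i+j=k-2\\ i,j\ge1}}\Tr U_i(J)\Tr U_j(J),
\end{equation}
with $\rho_k^\pm$ real. To check this, note from (\ref{hess}) that $k^{-1}(H\cdot\nabla-\Delta)\Tr F_k(J)$ equals $\Tr JU_{k-1}-(\tau/N)\sum_{i+j=k-2}\Tr U_i\Tr U_j$. Since $zU_{k-1}=U_k+\tau U_{k-2}$, the first term combines with those having $i=0$ or $j=0$ to give $\Tr F_k(J)$.

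\stat{Lemma 2.}{\it The expectations of
\[
\|M-I\|^2,\qquad\|\partial M\|^2,\qquad\sum_a\Big(\sum_b\partial_bM_{ba}\Big)^2,\qquad
\|(M-I)^TX\|^2,\qquad\|\rho\|^2
\]
are at most $C\eps^2$. Moreover $\E\|M-I\|_\op^4\le C\eps^2\delta^2$.}

\medskip\noindent{\it Proof.}
By (\ref{om}), a tensor satisfying (\ref{master}) with $d=3$ has norm at most $C\eps$, and so does its trace over any two indices. For $d=4,6,8$ the bound (\ref{master}) reads $C\eps^2m^{-2}\bar\omega$, $C\eps^2\delta^2m^{-3}\bar\omega$ and $C\eps^2\delta^4m^{-4}\bar\omega$. The first three estimates follow on splitting each second moment into a squared mean and a variance.

For the fourth, (\ref{cum}) allows us to replace $M-I$ and $X$ by their centred versions $M^\circ$ and $X^\circ$. Then $\E\|M^{\circ T}X^\circ\|^2$ is the sum over $a,b,c$ of
\begin{multline*}
\kappa(M_{ba},M_{ca},X_b,X_c)+\kappa(M_{ba},M_{ca})\,\kappa(X_b,X_c)\\
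+\kappa(M_{ba},X_b)\,\kappa(M_{ca},X_c)+\kappa(M_{ba},X_c)\,\kappa(M_{ca},X_b).
\end{multline*}
The first term has $d=6$. The second sums to at most $\|\kappa_2\|_\op\E\|M^\circ\|^2$. The last two are bounded by the squared norms of a trace of a tensor with $d=3$ and of the tensor itself.

For $\rho$ we use $U_j=\sum_{0\le l<j/2}\tau^lF_{j-2l}$, valid for $j\ge1$. It shows that $\Tr W_j^\pm$ is a linear form in $X$ whose coefficient vector has squared norm at most $2mL$. By (\ref{cum}) its fourth moment is at most $C(mL)^2$. In the imaginary part of (\ref{ibp}) the factor $\beta_k$ cancels as before. Hence $\E\rho_a^2\le Ck_a(mL/N)^2$ and $\E\|\rho\|^2\le C\delta^2$.

Finally, $\E\|M^\circ\|_\op^4\le\sum_{a,b,c,e}\E M^\circ_{ab}M^\circ_{cb}M^\circ_{ce}M^\circ_{ae}$. The fourth cumulant has $d=8$ and contributes at most $C\eps^2\delta^4$. In each product of two covariances, some index occurs only once in the first factor. So by (\ref{om}) these products contribute at most $C\eps^4L/m=C\eps^2\delta^2$. The mean of $M-I$ is covered by (\ref{cum}).\done

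We can now pass from moments to densities. We use three standard inequalities for $\gamma$, valid in every dimension \cite{BGL}, and write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. They are the Poincar\'e inequality $\operatorname{Var}g\le\|\nabla g\|_2^2$, the logarithmic Sobolev inequality $\int g^2\log(g^2/\|g\|_2^2)\,d\gamma\le2\|\nabla g\|_2^2$, and hypercontractivity, $\|p\|_q\le(q-1)^{D/2}\|p\|_2$ for $q\ge2$ and polynomials $p$ of degree at most $D$.

\stat{Lemma 3.}{\it For every $R\ge1$ there is a function $h\ge0$ with $h\gamma\le P$ and
\[
1-\int h\,d\gamma\le C\eps^2(\delta^2+R^{-2}),\qquad\|\nabla\sqrt h\|_2\le CR\eps ,
\]
where $C$ does not depend on $R$.}

\medskip\noindent{\it Proof.}
Let $\chi$ be the function of $\|M-I\|_\op+\|M-I\|/R$ that equals $1$ below $1/4$, equals $0$ above $1/2$, and is linear in between. By Lemma 2, $\Pr(\chi\ne1)\le C\eps^2(\delta^2+R^{-2})$. Almost everywhere $\|\partial\chi\|\le8\|\partial M\|$. Where $\chi>0$ the inverse $Q=M^{-1}$ exists, with $\|Q\|_\op\le2$ and $\|Q-I\|\le R$.

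Let $\phi$ be smooth with compact support, with partial derivatives $\phi_a$. The chain rule gives $\phi_a(X)=\sum_bQ_{ba}\partial_b[\phi(X)]$. The functions $\chi^2Q_{ba}\phi(X)$ are bounded and locally Lipschitz, with gradients of polynomial growth. Applying (\ref{ibp}) to them gives
\[
\E\,\chi^2\big(\phi_a(X)-X_a\phi(X)\big)=\E\,\chi\,\phi(X)\,\Xi_a ,
\]
where
\[
\Xi=-Q^T\big[\chi\big((M-I)^TX+\rho-y\big)+2\,\partial\chi\big],\qquad
y_a=\sum_b\partial_bM_{ba}+\sum_{b,c}(Q-I)_{bc}\,\partial_bM_{ca},
\]
and $\Xi=0$ where $\chi=0$. By Lemma 2, $\E\|\Xi\|^2\le CR^2\eps^2$.

Let $\mu(A)=\E\,\chi^2\mathbf 1_{X\in A}$, so that $\mu\le P$. By Cauchy--Schwarz, the right side of the identity above is $\int\phi\,\zeta_a\,d\mu$ for some $\zeta$ with $\int\|\zeta\|^2d\mu\le\E\|\Xi\|^2$. The identity then says that the distributional gradient of $e^{\|x\|^2/2}\mu$ is the measure $-\zeta e^{\|x\|^2/2}\mu$. A measure whose gradient is a measure is absolutely continuous. So $\mu=h\gamma$ with $\nabla h=-\zeta h$, and $4\|\nabla\sqrt h\|_2^2=\int\|\zeta\|^2d\mu$.\done

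Take $R=1$. The Poincar\'e inequality gives $(\int\sqrt h\,d\gamma)^2\ge1-C\eps^2$. For the Hellinger distance, defined by $d_{\rm H}(P,\gamma)^2=\int(\sqrt{dP}-\sqrt{d\gamma})^2$, we obtain
\begin{equation}\label{up}
\TV(P,\gamma)\le d_{\rm H}(P,\gamma)\le C\eps .
\end{equation}
With $K=8$ this is the upper bound of Theorem 1, the case $\eps>8$ being trivial.

For the lower bound we need the Hermite expansion of $P$. For a tensor $t$ of order $j$, let $\mathcal I(t)=\sum t_{a_1\dots a_j}:\!x_{a_1}\cdots x_{a_j}\!:$ be the Wick ordered polynomial. Then $\|\mathcal I(t)\|_2^2\le j!\,\|t\|^2$, with equality for symmetric $t$. Expand $\E e^{\xi\cdot X-\|\xi\|^2/2}=\sum_jt_j[\xi,\dots,\xi]$ as a formal power series. Each $t_j$ is a fixed linear combination of tensor products of $\kappa_1,\kappa_2-I,\kappa_3,\dots$, and $\E\,p(X)=\sum_j\int p\,\mathcal I(t_j)\,d\gamma$ for every polynomial $p$. Put
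\[
G_l=\frac1{l!}\,\mathcal I\big((\kappa_3/6)^{\otimes l}\big),\qquad g_D=\sum_{l=0}^DG_l,\qquad
T=G_1,\qquad s=\|T\|_2=\|\kappa_3\|/\sqrt6 .
\]
By (\ref{cum}), every product containing a factor other than $\kappa_3$ has norm $O(\delta)$. So for $\deg p\le3D$,
\begin{equation}\label{low}
\Big|\E\,p(X)-\int p\,g_D\,d\gamma\Big|\le C_D\,\delta\,\|p\|_2,\qquad|\E\,p(X)|\le C_D\|p\|_2 .
\end{equation}
In particular, hypercontractivity gives $\E\,T(X)^4\le Cs^4$.

We claim that $s\ge c\eps$ when $m\ge2$. For rings of type $+$ all weights are nonnegative. So (\ref{three}) gives, for $j+k+l$ even,
\[
\kappa(X_j^+,X_k^+,X_l^+)\ge\frac{\sqrt{jkl}}{8N}\,\tau^{|j+k-l|/2}.
\]
Take $\max(2,m/2)\le l\le m$, $l/3\le j\le2l/3$, and $k=l-j+2i$ with $0\le i\le(L-1)/6$. There are at least $cm^2L$ such triples, all with entries in $[m/6,m]$. Since $\tau\ge1-1/L$ we have $\tau^i\ge1/e$, and the claim follows.

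Let $X',X''$ be independent copies of $X$, and let $\tilde P$ be the law of $\tilde X=(2X'+2X''-X)/3$. This operation fixes every Gaussian law $\gamma'$. Hence
\[
\TV(P,\tilde P)\le4\,\TV(P,\gamma'),\qquad d_{\rm H}(P,\tilde P)\le(1+\sqrt3)\,d_{\rm H}(P,\gamma)\le C\eps .
\]
The operation preserves $\kappa_1$ and $\kappa_2$, multiplies $\kappa_3$ by $5/9$, and does not increase the norms of the higher cumulants. So $\E\,T(X)-\E\,T(\tilde X)=\frac49s^2$, and $\E\,T(\tilde X)^4\le Cs^4$. Split the integral of $T/s$ against $P-\tilde P$ at $|T/s|=\lambda$, and use Cauchy--Schwarz on the tail:
\[
\tfrac49s\le2\lambda\,\TV(P,\tilde P)+d_{\rm H}(P,\tilde P)\Big(2\int_{|T|>\lambda s}\frac{T^2}{s^2}\,d(P+\tilde P)\Big)^{1/2}
\le8\lambda\,\TV(P,\gamma')+\frac{C\eps}\lambda .
\]
Choosing $\lambda$ to be a large constant gives $\TV(P,\gamma')\ge c\eps$ whenever $\eps\le8$.

If $\eps>8$, keep only the first $m_0$ modes, where $m_0$ is the largest value of $m$ for which $\eps\le8$. Then $m_0\ge2$, and $\eps>2$ at $m_0$ because one step in $m$ multiplies $\eps$ by at most $27/8$. Marginals of Gaussian laws are Gaussian, and taking marginals does not increase the distance. This completes the proof of Theorem 1.

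\medskip
We turn to Theorem 2. Both the distance and the error function increase with $m$. By passing to subsequences it is therefore enough to treat the critical window
\begin{equation}\label{win}
\frac{m^5}{30N^2}\,\frac{1+\tau^2}{1-\tau^2}\to s_0^2\in(0,\infty),
\end{equation}
and to show that there $\TV(P,\gamma)\to\operatorname{erf}(s_0/\sqrt8)$. In this window $m(1-\tau)\asymp((1-\tau)N^{1/3})^{6/5}\to\infty$. So $L=1/(1-\tau)=o(m)$, $\eps$ is bounded, and $\delta\to0$.

We first show that $s\to s_0$. By (\ref{diag}) with $n_0=3$, the nonplanar part of $\kappa_3$ has norm $O(\delta^2)$. By (\ref{om}), the entries with some degree below $\sqrt{mL}$ contribute $O(\sqrt{L/m})$ to $\|\kappa_3\|^2$, and also to the sum below. For larger degrees, the matrix taking $(X_k^+,X_k^-)$ to $k^{-1/2}(\Tr F_k(J),\Tr F_k(J^*))$ has singular values $1+o(1)$ uniformly. So (\ref{three}) gives
\[
6s^2=\frac1{N^2}\sum_\sigma\sum_{\substack{j,k,l\le m\\ j+k+l\ \rm even}}jkl\,\tau^{|\sigma_1j+\sigma_2k+\sigma_3l|}+o(1).
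\]
The two choices of equal signs contribute $O(L^6/N^2)=o(1)$. For the other six we use
\[
\sum_{\substack{j,k,l\le m\\ j+k-l=q}}jkl=\frac{m^5}{30}+O\big(m^4(1+|q|)\big),\qquad
\sum_{q\in2\mathbb Z}\tau^{|q|}=\frac{1+\tau^2}{1-\tau^2},
\]
and $s\to s_0$ follows.

Next consider the matrix $\Lambda_{aa'}=\sum_{b,c}(\kappa_3)_{abc}(\kappa_3)_{a'bc}$. By (\ref{master}) and (\ref{om}) its absolute row sums are at most $C\delta^2$. So $\|\Lambda\|_\op\le C\delta^2$ and $\|\Lambda\|^2\le\|\Lambda\|_\op\|\kappa_3\|^2\to0$. The contractions of $\kappa_3$ with itself over one index and over two indices both have norm $\|\Lambda\|$. The theorem of Nualart and Peccati \cite{NuP} states that $\mathcal I(t)/\|\mathcal I(t)\|_2$ is asymptotically standard normal if $t$ is symmetric of fixed order and all partial contractions of $t/\|t\|$ with itself tend to zero. Thus, under $\gamma$, $T/s$ converges in law to a standard normal variable $Z$.

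The multiplication rule for Wick products gives $TG_l=(l+1)G_{l+1}+s^2G_{l-1}+o(1)$ in $L^2(\gamma)$, because every other term contains a partial contraction. By induction and hypercontractivity, $G_l-s^l\mathrm{He}_l(T/s)/l!\to0$ in $L^2(\gamma)$, where $\mathrm{He}_l$ is the monic Hermite polynomial for the standard normal weight. In particular $\|G_l\|_2\to s_0^l/\sqrt{l!}$.

Let $S_t$ be the Ornstein--Uhlenbeck semigroup, which multiplies the Hermite component of degree $j$ by $e^{-tj}$. For $2\le q<\infty$ we have, with constants independent of $D$,
\begin{equation}\label{g}
\limsup_N\|g_D\|_q\le\sum_l\frac{(q-1)^{3l/2}s_0^l}{\sqrt{l!}}<\infty,\qquad
\limsup_N\|g_D-S_tg_D\|_2\le Ct .
\end{equation}
The generating function of the Hermite polynomials also gives
\[
\lim_{D\to\infty}\lim_{N\to\infty}\|g_D-1\|_1=\E\big|e^{s_0Z-s_0^2/2}-1\big|=2\operatorname{erf}(s_0/\sqrt8).
\]
So Theorem 2 will follow from
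\begin{equation}\label{goal}
\lim_{D\to\infty}\limsup_{N\to\infty}\ \sup_{|\phi|\le1}\Big|\E\,\phi(X)-\int\phi\,g_D\,d\gamma\Big|=0 ,
\end{equation}
where the supremum is over Borel functions.

To prove (\ref{goal}), fix $0<t<1$ and $D\ge1/t$. Write $S_t\phi=p+\psi$, where $p$ is the projection on polynomials of degree at most $D$; then $\|\psi\|_2\le e^{-tD}$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\phi$.

First we replace $\phi$ by $S_t\phi$. Take $h$ from Lemma 3 with $R=t^{-1/6}$, and let $x_t$ be the stationary Ornstein--Uhlenbeck process. Then
\[
\|h-S_th\|_1\le\E|h(x_0)-h(x_t)|\le2\Big(\E\big|\sqrt{h(x_0)}-\sqrt{h(x_t)}\big|^2\Big)^{1/2}\le2\sqrt{2t}\,\|\nabla\sqrt h\|_2 .
\]
Adding the contribution of $P-h\gamma$ gives $|\E(\phi-S_t\phi)(X)|\le Ct^{1/3}+o(1)$.

Next we discard $\psi$. For $q=1+e^t>2$, hypercontractivity applied degree by degree gives $\|p\|_q\le\sum_je^{-tj/2}$. By (\ref{low}), (\ref{g}) and H\"older's inequality, $\E\,p(X)^2\le C_t+o(1)$ with $C_t$ independent of $D$. The same then holds for $\psi$, since $|S_t\phi|\le1$.

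The set $A=\{|\psi|>e^{-tD/2}\}$ has $\gamma(A)\le e^{-tD}$. Take a new $h$ from Lemma 3, with $R=(tD)^{1/4}$. The logarithmic Sobolev inequality gives $\int h\log_+h\,d\gamma\le CR^2$. Splitting at $h=e^{tD/2}$, we find
\[
P(A)\le CR^{-2}+e^{-tD/2}+\frac{CR^2}{tD}+o(1)\le C(tD)^{-1/2}+o(1).
\]
By Cauchy--Schwarz, $\E|\psi(X)|\le e^{-tD/2}+C_t(tD)^{-1/4}+o(1)$.

Lastly, $\E\,p(X)=\int p\,g_D\,d\gamma+o(1)$ by (\ref{low}), while (\ref{g}) gives
\[
\Big|\int(p-\phi)g_D\,d\gamma\Big|\le\|\psi\|_2\|g_D\|_2+\|g_D-S_tg_D\|_2\le Ce^{-tD}+Ct+o(1).
\]
Letting $N\to\infty$, then $D\to\infty$, then $t\to0$ proves (\ref{goal}), and with it Theorem 2.

The failure in the window (\ref{win}) is a collective effect. For any deterministic unit vectors $v=v(N)$, the third cumulant of $v\cdot X$ is at most $\|\Lambda\|_\op^{1/2}\to0$ in modulus. Together with (\ref{cum}), this shows that $v\cdot X$ is asymptotically standard normal. So each harmonic polynomial statistic of degree at most $m$, taken alone and normalized, still obeys the fluctuation formula there.

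The dipole moment provides a direct check on (\ref{three}), which fixes the constant in Theorem 2. The trace of $J$ is independent of its traceless part, so $\Tr J^2$ is $(\Tr J)^2/N$ plus a variable independent of $\Tr J$. Also $\Tr J$ is Gaussian, with $\E|\Tr J|^2=1$ and $\E(\Tr J)^2=\tau$. Hence the joint cumulants of $\Tr J^2$ with the pairs $(\Tr J^*,\Tr J^*)$, $(\Tr J,\Tr J^*)$ and $(\Tr J,\Tr J)$ are exactly $2/N$, $2\tau/N$ and $2\tau^2/N$. These are the values given by (\ref{three}) for $(j,k,l)=(1,1,2)$.

\end{document}
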